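# Self-Normalized Log-Linear Models: Likelihood Gap and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear models with many labels are often trained to keep their partition function near one, so that it can be skipped at prediction time. Andreas, Rabinovich, Klein and Jordan (2015) bounded the resulting loss of likelihood from above. They asked whether their bound is tight, and whether the loss can be bounded from below by a simple property of the target. This work answers both questions for softmax models.

For log-concave features in any dimension and label frequencies $p_y$, a model whose log-partition function has root mean square at most $\delta\le1$ has log-loss at least $\sum_y p_y\log\frac{1}{p_y+\delta\log(e/\delta)}-6$. For every $p$ and $\delta$, this bound is attained up to an additive constant by a target whose unconstrained loss is zero. For a much larger class of feature laws, the best improvement over ignoring the features is $(\kappa+o(1))\sqrt\delta$, with $\kappa$ explicit. The known guarantee, which is linear in $\delta$, is therefore not tight. We also prove a dimension-free lower bound for uniform binary features.

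## I. Introduction

Log-linear models are the standard output layer in language modeling, translation and retrieval. With many labels, most of the cost of evaluating one probability goes into the partition function. *Self-normalization* avoids this cost by training the model so that its unnormalized scores already sum to about one. This can be done with a penalty [3], and it also arises in noise-contrastive estimation [4].

Existing theory mostly explains when self-normalization succeeds. Andreas and Klein [5] studied how it generalizes from training inputs to test inputs. Arora et al. [6] proved that the partition function concentrates in a random model of word vectors. Ma and Collins [7] identified self-normalization as the assumption under which binary noise-contrastive estimation is consistent. Goldberger and Melamud [8] measured its trade-off with perplexity.

The closest work is that of Andreas, Rabinovich, Klein and Jordan [2]. They defined the *likelihood gap*, the likelihood lost by imposing the constraint, and bounded it from above. They also constructed a family of targets on the hypercube whose log-partition function has large variance. That result concerns exact representations of the target, and it leaves open whether another model could be self-normalized and nearly as accurate. Their open questions include the following two:

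- Is the upper bound on the gap tight?
- Can the gap be bounded from below by a simple property of the target?

To our knowledge, neither has been resolved.

Our starting point comes from source separation. Yang, Fu, Sidiropoulos and Huang [1] identify nonlinear mixtures through the functional equation $\sum_i\psi_i(a_i^{\mathsf T}s)=1$. When the $\psi_i$ are convex, their curvatures cannot cancel, so each term must be affine. Exact self-normalization is this equation with exponential $\psi_i$. An exponential of a linear form is affine only if it is constant. Hence a model that is exactly self-normalized on an open set ignores its input. We make this observation quantitative.

**Contributions.**

1. **A sharp lower bound.** For log-concave features, we bound the loss of every self-normalized model using only the label frequencies. The bound involves neither the dimension nor the parameter norm, and it is optimal up to an additive constant (Theorem 2).
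2. **The exact rate for a fixed target.** Under a mild support condition, the useful likelihood is of order $\sqrt\delta$, and we identify the leading constant (Theorem 3).
3. **Binary features.** On the hypercube, the gap is large whenever the label is predictable but no single bit predicts it (Theorem 4).
4. **Better constructions.** We replace $\delta$ by $2\sqrt\delta$ in the upper bound of [2]. We also give an upper bound with no explicit dependence on the number of labels (Proposition 1).

**Notation.** Logarithms are natural, and $[K]=\{1,\dots,K\}$. The Euclidean norm is $\|\cdot\|$. For a random variable $Z$, we write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. Entropy is denoted by $H$, relative entropy by $\mathrm{KL}$, and $t_+=\max(t,0)$.

## II. Preliminaries

A *target* is the law of a pair $(X,Y)\in\mathbb R^d\times[K]$, with $K\ge2$ and $\mathbb E\|X\|<\infty$. Its label frequencies are $p_y=\mathbb P(Y=y)>0$. A *model* $\theta=(w_y,b_y)_{y\in[K]}$ has logits, log-partition function and predictions

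$$
\ell_y(x)=w_y^{\mathsf T}x+b_y,\qquad A(x)=\log\sum_y e^{\ell_y(x)},\qquad q_y(x)=e^{\ell_y(x)-A(x)} .
$$

Its loss is $L(\theta)=-\mathbb E\log q_Y(X)$.

**Definition 1** (Self-normalization, [2]). A model is *$\delta$-self-normalized* if $\|A(X)\|_2\le\delta$. Let $L_\delta$ be the infimum of the loss over these models, and let $L_*$ be the infimum over all models. The *likelihood gap* is $\Delta(\delta)=L_\delta-L_*$.

This is the large-sample form of the gap in [2]. Their upper bound is obtained by shrinking the optimal parameters. We quote it for comparison only.

**Theorem 1** ([2]). *Suppose the target is itself log-linear. Let $B$ be the norm of its parameter vector times a uniform bound on the norm of the sufficient statistics, so that $B$ bounds the logits. Then, for $\delta\le B$,*

$$
\Delta(\delta)\le(1-\delta/B)(\log K-L_*).
$$

## III. The likelihood gap

### A. The model

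The constant logits $\ell_y=\log p_y$ are exactly normalized and have loss $H(p)$. We therefore measure the *gain*

$$
G(\delta)=H(p)-L_\delta\ge0 .
$$

Since $\Delta(\delta)=H(p)-L_*-G(\delta)$, an upper bound on the gain is a lower bound on the gap.

Some condition on the features is necessary. If $X$ is supported on a level set of the optimal model's $A$, then self-normalization costs nothing. We consider three alternative conditions.

- **(A1)** $X$ is log-concave.
- **(A2)** $\mathbb E\|X\|^4<\infty$, and some point of the support of $X$ lies in the interior of the convex hull of that support.
- **(A3)** $X$ is uniform on $\{-1,1\}^d$.

Condition (A1) includes all Gaussian laws, products of exponential or logistic laws, and uniform laws on convex bodies. The support condition in (A2) holds for every law with an absolutely continuous component. It also holds for count vectors whose support contains $\{0,1,2\}^d$. Condition (A3) is, up to an affine map, the setting of the variance bound in [2]. None of the conditions restricts the law of $Y$ given $X$.

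### B. An approximate functional equation

The argument of [1] differentiates twice and obtains a vanishing sum of terms of one sign. A bound on $\|A(X)\|_2$ cannot be differentiated, so we take a second difference. Write $h_y=\sqrt{q_y}$ and $h=(h_1,\dots,h_K)$.

**Lemma 1.** *For every model and all $x,x'\in\mathbb R^d$,*

$$
A(x)+A(x')-2A\Big(\frac{x+x'}2\Big)\ \ge\ \sum_y\big(h_y(x)-h_y(x')\big)^2 .
$$

This follows from the classical formula for the Bhattacharyya distance in an exponential family; see [9]. As in [1], every label contributes with the same sign.

If the predictions at $x$ and $x'$ differ, then $A$ dips at the midpoint. Under (A1), the midpoints of two likely sets form a likely set, so such dips must be shallow. This use of midpoints is borrowed from the proof in [10] of the Gromov–Milman concentration theorem [11].

**Lemma 2.** *Assume (A1), and let the model be $\delta$-self-normalized with $\delta>0$. For $R\subseteq[K]$, put $q_R=\sum_{y\in R}q_y(X)$. Then, for every event $\mathcal E$ of probability $\beta>0$,*

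$$
\sqrt{\mathbb E[q_R\mid\mathcal E]}\le\sqrt{\mathbb Eq_R}+\sqrt{21\delta}+\sqrt{20\delta+4\delta\log(1/\beta)+\mathbb E\big[|A(X)|\,\big|\,\mathcal E\big]} .
$$

Taking $\mathcal E=\{Y\in R\}$ shows that the model cannot give much extra probability to $R$ when $R$ contains the correct label. All proofs are deferred to the appendix.

### C. Lower bounds on the gap

For $0<\delta\le1$, define the truncated entropy

$$
H_\delta(p)=\sum_y p_y\log\frac1{p_y+\delta\log(e/\delta)} .
$$

**Theorem 2** (Main results).

*(a) Under (A1), for $0<\delta\le1$,*

$$
L_\delta\ge H_\delta(p)-6,\qquad\text{that is,}\qquad\Delta(\delta)\ge H_\delta(p)-L_*-6 .
$$

*(b) Under (A1), for every $\delta>0$,*

$$
G(\delta)\le2\log\Big(1+10\sqrt{K\delta\,(1+H(p))}\Big).
$$

*(c) For every $p$ and every $0<\delta\le1$, there is a target satisfying (A1), with label frequencies $p$, such that $L_*=0$ and $\Delta(\delta)=L_\delta\le H_\delta(p)+4$.*

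Parts (a) and (c) determine the best perplexity $e^{L_\delta}$ attainable under (A1) up to a universal factor. If every $p_y\le\delta$, it is of order $1/(\delta\log(e/\delta))$, even when the features determine the label.

Part (b) covers the regime in which the whole gain is small. For uniform $p$, it is sharp up to a universal factor as $\delta\to0$. This is shown after the proof of (c).

**Remark 1.** To apply (a) or (b) to a given model, it suffices that its logit vector be log-concave, because that vector can serve as $X$. In this form the bounds also cover general joint features $T(x,y)$ and neural networks.

Clustered features help by at most the information in the cluster index.

**Corollary 1.** *If the law of $X$ is a mixture of $J$ log-concave laws, then (a) holds with $6+\log J$ in place of $6$, and (b) holds with $\log J$ added to its right side.*

We next fix a target and determine the exact behavior of its gap. For $U=(u_1,\dots,u_K)$ with $u_y\in\mathbb R^d$ and $\sum_yp_yu_y=0$, put

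$$
V_U(x)=\frac12\sum_yp_y\big(u_y^{\mathsf T}(x-\mathbb EX)\big)^2,\qquad N(U)=\min_{a\text{ affine}}\|V_U(X)-a(X)\|_2 .
$$

Define

$$
\kappa=\sup\big\{\mathbb E[u_Y^{\mathsf T}(X-\mathbb EX)]:\ N(U)\le1\big\}.
$$

**Theorem 3.** *Under (A2), $\kappa$ is finite and, as $\delta\to0$,*

$$
\Delta(\delta)=H(p)-L_*-\kappa\sqrt\delta+o(\sqrt\delta).
$$

*Moreover, $\kappa>0$ if and only if $L_*<H(p)$.*

If the target is log-linear, then $H(p)-L_*$ is the mutual information between $X$ and $Y$. All of it is lost in the limit.

Condition (A2) fails on the hypercube, and so does this conclusion. For $Y=X_1$, the logits $\pm tx_1-\log(2\cosh t)$ are exactly normalized, and their loss tends to zero as $t\to\infty$. The next result shows that such examples require an individually informative bit.

**Theorem 4.** *Assume (A3), and let $\tau=\max_{y,i}|\mathbb E[X_i\mid Y=y]|$. For $0\le\delta\le1$,*

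$$
G(\delta)\le C\sqrt{\delta+\tau},
$$

*where $C$ depends only on $\min_yp_y$.*

### D. Constructing self-normalized models

The following upper bounds need none of (A1)–(A3).

**Proposition 1.** *Suppose $L_*$ is attained by a model with logits $\ell_y$ and log-partition function $A$.*

*(a) If $|\ell_y(X)|\le B$ almost surely for all $y$, then*

$$
\Delta(\delta)\le\big(1-2\sqrt\delta/B\big)_+(\log K-L_*).
$$

*(b) If $\sigma=\|e^{A(X)-\mathbb EA(X)}\|_2$ is finite, then $\Delta(\delta)\le\delta+\log(\sigma/\delta)$ for $0<\delta\le1$.*

The first construction centers the logits across labels before shrinking them, which removes the first-order term of $A$. It improves Theorem 1 for $\delta<4$. Theorem 3, applied with uniform $p$, shows that the exponent $1/2$ is optimal.

The second construction gives one label a constant logit and lowers all the others. That label then supplies almost the entire partition function.

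## IV. Examples

### A. A large vocabulary

Let $X_1,\dots,X_K$ be independent standard exponentials, and let $\mathbb P(Y=y\mid X)\propto e^{-KX_y}$. The labels are uniform.

For the true model, $\mathbb EA\ge-K\,\mathbb E\min_yX_y=-1$ and $\mathbb Ee^{2A}\le3/2$. Hence $\sigma\le e\sqrt{3/2}$. Since $H(q)\le2\log\sum_y\sqrt{q_y}$, we also have

$$
L_*\le2\log\mathbb E\sum_ye^{-KX_y/2}-\mathbb EA\le2\log2+1 .
$$

Theorem 2(a) and Proposition 1(b) now give, for all $\delta\le1$ and $K\ge1/\delta$,

$$
\log\frac1\delta-\log\log\frac e\delta-10\ \le\ \Delta(\delta)\ \le\ \log\frac1\delta+3 .
$$

Thus the gap is $(1+o(1))\log(1/\delta)$, uniformly in the vocabulary size.

### B. Gaussian features

Let $X$ be a nondegenerate Gaussian vector. After an affine change of variables, it is standard. Let $\widetilde U$ and $\widetilde M$ be the matrices with rows $\sqrt{p_y}\,u_y^{\mathsf T}$ and $\sqrt{p_y}\,\mathbb E[X\mid Y=y]^{\mathsf T}$. In terms of the Schatten 4-norm,

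$$
\mathbb E[u_Y^{\mathsf T}X]=\langle\widetilde U,\widetilde M\rangle,\qquad N(U)=2^{-1/2}\|\widetilde U\|_{S_4}^2 .
$$

The singular values $\rho_i$ of $\widetilde M$ are the canonical correlations between the features and the label indicators. Duality of Schatten norms gives

$$
\kappa=2^{1/4}\Big(\sum_i\rho_i^{4/3}\Big)^{3/4}.
$$

The maximizer satisfies $\sum_yp_yu_y=0$ because it has the same column space as $\widetilde M$.

### C. Majority

Assume (A3) with $d$ odd, and let $Y$ be the majority bit. Then $L_*=0$ and $\tau=O(d^{-1/2})$. By Theorem 4,

$$
\Delta(\delta)\ge\log2-O\Big(\sqrt{\delta+d^{-1/2}}\Big).
$$

The bound on the gain is stable: relabeling a small fraction $\epsilon$ of the inputs changes $p$ and $\tau$ by $O(\epsilon)$.

## V. Conclusion

The absence of cancellation that identifies nonlinear mixtures in [1] also limits what a self-normalized model can predict. It yields a lower bound on the likelihood gap that is sharp for log-concave features, and an exact square-root law for fixed targets.

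These results concern population likelihood under the stated conditions on the features. They do not classify all feature laws that permit self-normalization, and features confined to a sphere are not covered in general. The constants in Theorem 2 have not been optimized, so it is informative only for small $\delta$.

## Appendix

### Some definitions and standard facts

**Definition 2** (Log-concavity). A random vector is *log-concave* if, on the affine hull of its support, it has a density $e^{-\phi}$ with $\phi$ convex and possibly infinite.

**Fact 1** (Prékopa [12]). If $X$ is log-concave, $S_0,S_1$ are closed and $0<\lambda<1$, then

$$
\mathbb P\big(X\in(1-\lambda)S_0+\lambda S_1\big)\ge\mathbb P(X\in S_0)^{1-\lambda}\,\mathbb P(X\in S_1)^\lambda .
$$

In particular, $t\mapsto\mathbb P(A(X)\le t)$ is log-concave when $A$ is convex.

**Fact 2** (Hoeffding's lemma). If $Z$ has mean zero and takes values in an interval of length $D$, then $0\le\log\mathbb Ee^Z\le D^2/8$.

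**Fact 3** (Khinchin's inequality [13]). For independent uniform signs $\varepsilon_i$, we have $\mathbb E|\sum_ia_i\varepsilon_i|\ge\|a\|/\sqrt2$.

**Fact 4.** Independent Gamma variables of unit scale, divided by their sum, form a Dirichlet vector that is independent of the sum. The expected logarithm of a $\mathrm{Beta}(a,b)$ variable is $\psi(a)-\psi(a+b)$, where $\psi$ is the digamma function. This function is increasing, with $\psi(2)-\psi(1)=1$ and $\log t-1/t\le\psi(t)\le\log t$.

### Proofs

**Proof of Lemma 1.** Since the logits are affine,

$$
\sum_yh_y(x)h_y(x')=\exp\Big(A\big(\tfrac{x+x'}2\big)-\tfrac12A(x)-\tfrac12A(x')\Big).
$$

The left side of the lemma therefore equals $-2\log\langle h(x),h(x')\rangle$. This is at least $2-2\langle h(x),h(x')\rangle$, which equals $\|h(x)-h(x')\|^2$ because both vectors have unit length. ∎

**Proof of Lemma 2.** We first bound the lower tail of $A$. Let $\Phi(t)=\mathbb P(A(X)\le t)$. Chebyshev's inequality gives $\Phi(2\delta)\ge3/4$ and $\Phi(-2\delta)\le1/4$. Since $\log\Phi$ is concave,

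$$
\Phi(t)\le\tfrac14\,3^{(t+2\delta)/(4\delta)}\qquad\text{for }t\le-2\delta .
$$

Using $\Phi\le1$ for the remaining $t$, we obtain

$$
\Phi(t)\le2e^{t/(4\delta)}\qquad\text{for all }t\in\mathbb R. \tag{1}
$$

Put $F(x)=(\sum_{y\in R}q_y(x))^{1/2}$. The triangle inequality gives $|F(x)-F(x')|\le\|h(x)-h(x')\|$. Let $M$ be a median of $F(X)$, and set $T=(F-M)^2-A$. For $s\in\mathbb R$, consider the closed sets

$$
S_0=\{F\le M,\ A\le2\delta\},\qquad S_1=\{F\ge M,\ T\ge s\}.
$$

We have $\mathbb P(X\in S_0)\ge1/4$. For $x\in S_1$ and $x'\in S_0$, Lemma 1 gives

$$
2A\big(\tfrac{x+x'}2\big)\le A(x)+A(x')-(F(x)-M)^2\le2\delta-s .
$$

By Fact 1 and (1),

$$
\mathbb P(X\in S_1)\le4\,\Phi(\delta-s/2)^2\le16\sqrt e\;e^{-s/(4\delta)} .
$$

The same argument applies with both inequalities on $F$ reversed. Since $32\sqrt e<e^4$,

$$
\mathbb P(T(X)\ge s)\le e^{4-s/(4\delta)} .
$$

Take $s_0=4\delta(4+\log(1/\beta))$. Then

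$$
\mathbb E[T\mid\mathcal E]\le s_0+\frac1\beta\int_{s_0}^\infty\mathbb P(T\ge s)\,ds\le20\delta+4\delta\log(1/\beta),
$$

and so

$$
\mathbb E[(F-M)^2\mid\mathcal E]\le20\delta+4\delta\log(1/\beta)+\mathbb E\big[|A|\,\big|\,\mathcal E\big]. \tag{2}
$$

Applied to the sure event, (2) gives $\|F-M\|_2^2\le21\delta$. Hence $M\le\sqrt{\mathbb Eq_R}+\sqrt{21\delta}$. The lemma follows from (2) and the triangle inequality in $L^2(\mathbb P(\cdot\mid\mathcal E))$. ∎

**Proof of Theorem 2(a) and (b).** Fix a $\delta$-self-normalized model and a partition of the labels into blocks $R$. Define

$$
\pi_R=\mathbb P(Y\in R),\qquad m_R=\mathbb Eq_R,\qquad g_R=\mathbb E[q_R\mid Y\in R],
$$

$$
z_R=20\delta+4\delta\log(1/\pi_R)+\mathbb E\big[|A|\,\big|\,Y\in R\big].
$$

On $\{Y\in R\}$ we have $q_Y\le q_R$. Jensen's inequality and Lemma 2 therefore give

$$
L(\theta)\ge-\sum_R\pi_R\log g_R,\qquad\sqrt{g_R}\le\sqrt{m_R}+\sqrt{21\delta}+\sqrt{z_R}. \tag{3}
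$$

We also have

$$
\sum_Rm_R\le1,\qquad\sum_R\pi_Rz_R\le21\delta+4\delta H(\pi). \tag{4}
$$

*Part (a).* Let $\eta=\delta\log(e/\delta)$, so that $\eta\ge\delta$. Make each label with $p_y\ge\delta$ a block of its own. Pack the other labels greedily into blocks of mass in $[\delta,2\delta)$, leaving at most one lighter block.

There are at most $1+1/\delta\le e/\delta$ blocks. Thus $H(\pi)\le\log(e/\delta)$, and $\sum_R\pi_Rz_R\le25\eta$.

The weights $\pi_R/(\pi_R+\eta)$ are at most $\min(1,\pi_R/\eta)$. Minkowski's inequality with these weights, together with (3) and (4), gives

$$
\sum_R\frac{\pi_R\,g_R}{\pi_R+\eta}\le\big(1+\sqrt{21}+5\big)^2<112 .
$$

By Jensen's inequality, $\sum_R\pi_R\log\frac{g_R}{\pi_R+\eta}\le\log112$. Finally, $\pi_R+\eta\le3(p_y+\eta)$ for every $y\in R$. Therefore

$$
L(\theta)\ge H_\delta(p)-\log336\ge H_\delta(p)-6 .
$$

*Part (b).* Use singleton blocks. By (3) and Jensen's inequality,

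$$
H(p)-L(\theta)\le\sum_yp_y\log\frac{g_y}{p_y}\le2\log\sum_y\sqrt{p_yg_y}.
$$

By (3), (4) and Cauchy–Schwarz,

$$
\sum_y\sqrt{p_yg_y}\le1+\sqrt{21K\delta}+\sqrt{K\delta(21+4H(p))}\le1+10\sqrt{K\delta(1+H(p))}.\qquad∎
$$

**Proof of Theorem 2(c).** Let $n=\lceil1/\delta\rceil$ and $\eta=\delta\log(e/\delta)$.

*The features and the model.* Take independent variables $\Gamma_{y,i}\sim\mathrm{Gamma}(p_y)$ for $y\in[K]$ and $i\in[n]$. Put

$$
E_i=\sum_y\Gamma_{y,i},\qquad D^{(i)}_y=\frac{\Gamma_{y,i}}{E_i},\qquad\omega_i=\frac{E_i}{\sum_{j=1}^nE_j},\qquad Q=\sum_i\omega_iD^{(i)} .
$$

By Fact 4, the $E_i$ are standard exponentials, the $D^{(i)}$ are $\mathrm{Dirichlet}(p)$, and all of these are independent. The vector $Q$ is $\mathrm{Dirichlet}(np)$.

Let $E_0$ be a further independent standard exponential, and define

$$
X_y=\log Q_y-E_0/n .
$$

The variable $r=e^{-E_0/n}$ has density $nr^{n-1}$ on $(0,1)$. The map $(r,Q)\mapsto z=rQ$ has Jacobian $r^{K-1}$. So $z$ has density proportional to $\prod_yz_y^{np_y-1}$ on $\{z>0,\ \sum_yz_y\le1\}$. Consequently, $X$ has density proportional to

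$$
\exp\Big(n\sum_yp_yx_y\Big)\,\mathbf 1\Big\{\sum_ye^{x_y}\le1\Big\},
$$

which is log-concave.

The model $\ell_y(x)=x_y+1/n$ has $q(X)=Q$ and $A(X)=(1-E_0)/n$. Thus $\|A(X)\|_2=1/n\le\delta$.

*A randomized label.* Let $I$ be the index of the largest $\omega_i$, and draw $Y'$ from the distribution $D^{(I)}$. Then $Y'$ has law $p$.

Conditioning on $Y'=y$ reweights the joint law by $D_y^{(I)}/p_y$. This leaves the law of $\omega$ unchanged. Given $\omega$, the vectors $D^{(i)}$ remain independent, and only $D^{(I)}$ changes its law. Its $y$-th coordinate changes from $\mathrm{Beta}(p_y,1-p_y)$ to the stochastically larger $\mathrm{Beta}(1+p_y,1-p_y)$.

If $p_y\ge\eta$, then $np_y\ge1$. Stochastic domination and Fact 4 give

$$
\mathbb E[\log Q_y\mid Y'=y]\ge\mathbb E\log Q_y=\psi(np_y)-\psi(n)\ge\log p_y-1 . \tag{5}
$$

For every $y$, the inequality $Q_y\ge\omega_ID_y^{(I)}$ gives

$$
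\mathbb E[\log Q_y\mid Y'=y]\ge\mathbb E\log\omega_I+\psi(1+p_y)-\psi(2)\ge\mathbb E\log\omega_I-1 .
$$

By memorylessness, $\max_{i\in[n]}E_i$ has the law of $\sum_{i=1}^nE_i/i$. Let $s_n=\sum_{i=1}^n1/i$. Concavity of the logarithm gives

$$
\mathbb E\log\max_{i\in[n]}E_i\ge\log s_n+\mathbb E\log E_1\ge\log s_n-0.58,\qquad\mathbb E\log\sum_{i=1}^nE_i\le\log n .
$$

Since $s_n\ge\frac12\log(en)$ and $1/\delta\le n\le2/\delta$, we have $s_n/n\ge\eta/4$. Hence

$$
\mathbb E[\log Q_y\mid Y'=y]\ge\log\eta-\log4-1.58\ge\log\eta-3 . \tag{6}
$$

Combining (5) and (6) with $\max(p_y,\eta)\ge(p_y+\eta)/2$, we get

$$
-\mathbb E\log Q_{Y'}\le H_\delta(p)+4 .
$$

*A deterministic label.* We use a standard device from semi-discrete optimal transport [14]. Consider the convex function

$$
\Psi(c)=\mathbb E\max_y(X_y+c_y)-\sum_yp_yc_y,\qquad c\in\mathbb R^K .
$$

It is unchanged when a constant is added to all $c_y$. It is at least $(\min_yp_y)(\max_yc_y-\min_yc_y)-\mathbb E\|X\|$. It therefore has a minimizer $c$.

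Put $Y=\arg\max_y(X_y+c_y)$. Ties have probability zero, so $\partial\Psi/\partial c_y=\mathbb P(Y=y)-p_y$. At the minimizer, this shows that $Y$ has law $p$.

Since $X_Y+c_Y\ge X_{Y'}+c_{Y'}$ and both labels have law $p$, we get $\mathbb EX_Y\ge\mathbb EX_{Y'}$. The loss of our model on $(X,Y)$ is thus at most $H_\delta(p)+4$.

Finally, the logits $t(x_y+c_y)$ have pointwise loss at most $\log K$, and this loss tends to zero almost surely as $t\to\infty$. Hence $L_*=0$. ∎

*Sharpness of (b).* For uniform $p$, symmetry allows $c=0$ above. The gain of the model is then $\mathbb E\log(K\max_yQ_y)$, whose integrand is nonnegative.

As $\delta\to0$, the central limit theorem shows that $\sqrt{n/K}\,(KQ_y-1)_y$ converges in law to $(Z_y-\bar Z)_y$. Here the $Z_y$ are independent standard Gaussians and $\bar Z$ is their average. By Fatou's lemma, the gain is at least $(1-o(1))\sqrt{K\delta}\;\mathbb E\max_yZ_y$, which is of order $\sqrt{K\delta\log K}$.

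**Proof of Corollary 1.** Let $S$ be the component index. Write $p^S$ for the conditional label frequencies and $\delta_S=\mathbb E[A^2\mid S]^{1/2}$. Then $\mathbb E\delta_S\le\delta$ and $H(p)-\log J\le\mathbb EH(p^S)\le H(p)$.

Apply Theorem 2 conditionally on $S$. Labels of conditional probability zero are left out of the blocks in its proof, and the case $\delta_S=0$ follows by continuity.

For (a), extend $\eta(t)=t\log(e/t)$ by $\eta(0)=0$ and by $\eta(t)=1$ for $t>1$. The extension is concave and nondecreasing, and the conditional bound is trivial when $\delta_S>1$. Thus

$$
L(\theta)\ge\mathbb EH(p^S)-\mathbb E\sum_yp_y^S\log\Big(1+\frac{\eta(\delta_S)}{p_y^S}\Big)-6 .
$$

The map $(u,v)\mapsto u\log(1+v/u)$ is jointly concave and nondecreasing in $v$. The second expectation is therefore at most $H(p)-H_\delta(p)$, which proves the claim.

For (b), use concavity of the logarithm and the Cauchy–Schwarz bound $\mathbb E\sqrt{\delta_S(1+H(p^S))}\le\sqrt{\delta(1+H(p))}$. ∎

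The proof of Theorem 3 uses a version of the no-cancellation argument for general supports.

**Lemma 3.** *Under (A2), there are a compact ball $\mathcal B$ and a constant $C$, depending only on the law of $X$, with the following property. For every $\delta$-self-normalized model, some $\bar x\in\mathcal B$ satisfies*

$$
\mathbb E\,\mathrm{KL}\big(q(\bar x)\,\|\,q(X)\big)\le C\delta .
$$

**Proof of Lemma 3.** Let $\mu$ be the law of $X$, and let $x_0$ be the point given by (A2). Let $\mathcal M$ be the set of means of probability measures whose density with respect to $\mu$ is bounded above and below by positive constants.

The set $\mathcal M$ is convex. Its closure contains the support of $\mu$, since such a density can put almost all its mass near any support point. A convex set and its closure have the same interior, so $x_0$ is interior to $\mathcal M$.

Choose a simplex with vertices in $\mathcal M$ that contains a closed ball $\mathcal B$ centered at $x_0$. Then $\mu(\mathcal B)>0$. Mixing the measures at the vertices, we find constants $0<c_1\le c_2$ such that each $x\in\mathcal B$ is the mean of a probability measure $\nu_x$ with $c_1\le d\nu_x/d\mu\le c_2$.

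Given a model, choose $\bar x\in\mathcal B$ with $|A(\bar x)|\le\delta/\mu(\mathcal B)$. We have

$$
\mathrm{KL}\big(q(\bar x)\,\|\,q(x)\big)=A(x)-A(\bar x)-\nabla A(\bar x)^{\mathsf T}(x-\bar x)\ge0 .
$$

Integrating against $\nu_{\bar x}$ removes the linear term. It follows that

$$
c_1\,\mathbb E\,\mathrm{KL}\big(q(\bar x)\,\|\,q(X)\big)\le c_2\delta+\delta/\mu(\mathcal B).\qquad∎
$$

**Proof of Theorem 3.** Translate so that $\mathbb EX=0$. Let $r=q(0)$, and let $a$ be the tangent plane of $A$ at $0$. Then every model can be written as

$$
\ell_y(x)=\log r_y+u_y^{\mathsf T}x+a(x),\qquad\sum_yr_yu_y=0 .
$$

Conversely, any positive probability vector $r$, any such $U$ and any affine $a$ define a model. With $\Lambda(x)=\log\sum_yr_ye^{u_y^{\mathsf T}x}$, we have $A=a+\Lambda$ and

$$
H(p)-L(\theta)=\mathbb E[u_Y^{\mathsf T}X]-\mathbb E\Lambda(X)-\mathrm{KL}(p\,\|\,r). \tag{7}
$$

Fact 2 gives $0\le\Lambda(x)\le\frac12\max_y\|u_y\|^2\|x\|^2$. By Taylor expansion and dominated convergence, along any sequence with $\delta\to0$,

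$$
r\to p\ \text{ and }\ U/\sqrt\delta\to U_0\quad\Longrightarrow\quad\Lambda(X)/\delta\to V_{U_0}(X)\ \text{ in }L^2 . \tag{8}
$$

*Lower bound on the gain.* Fix $U_0$ with $N(U_0)<1$. Take $r=p$ and $U=\sqrt\delta\,U_0$. Let $-a$ be the $L^2$ projection of $\Lambda$ onto the affine functions.

By (8), this model is $\delta$-self-normalized for small $\delta$. By (7), its gain is $\sqrt\delta\,\mathbb E[u_{0,Y}^{\mathsf T}X]-O(\delta)$. Restricting to $N(U_0)<1$ does not change the supremum defining $\kappa$, by scaling. Hence $\liminf G(\delta)/\sqrt\delta\ge\kappa$.

*Upper bound on the gain.* Along any sequence $\delta\to0$, choose $\delta$-self-normalized models with gain at least $\max(0,G(\delta)-\delta)$. Take $\bar x$ from Lemma 3, and put $s=q(\bar x)$.

We first show that $s\to p$. Since the gain is nonnegative, Jensen's inequality gives $\mathbb E[h_Y(X)/\sqrt{p_Y}]\ge1$. Using $\|\sqrt s-h(x)\|^2\le\mathrm{KL}(s\,\|\,q(x))$, Cauchy–Schwarz and $\mathbb E[1/p_Y]=K$, we get

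$$
1\le\mathbb E\frac{h_Y(X)}{\sqrt{p_Y}}\le\sum_y\sqrt{p_ys_y}+\sqrt{KC\delta}.
$$

Hence $s\to p$.

Next we bound the slopes. Put $v_y=w_y-\sum_zs_zw_z$ and $t_y=v_y^{\mathsf T}(x-\bar x)$, so that $\sum_ys_yt_y=0$. Since $e^t-1-t\ge\frac13\min(1,t^2)$, for each $y$ we have

$$
\mathrm{KL}(s\,\|\,q(x))=\log\Big(1+\sum_zs_z(e^{t_z}-1-t_z)\Big)\ge\frac{s_y}6\min(1,t_y^2).
$$

Lemma 3 therefore gives $\mathbb E\min\big(1,(v_y^{\mathsf T}(X-\bar x))^2\big)=O(\delta)$.

By (A2), $X$ is not supported on a hyperplane. By compactness, $\mathbb E\min(1,(v^{\mathsf T}(X-x))^2)$ is bounded below by some $c>0$ over unit vectors $v$ and $x\in\mathcal B$. For general $v$, it is then at least $c\min(1,\|v\|^2)$. We conclude that $v_y=O(\sqrt\delta)$.

It follows that $r\to p$, because $r_y\propto s_ye^{-v_y^{\mathsf T}\bar x}$. It also follows that $u_y=v_y-\sum_zr_zv_z=O(\sqrt\delta)$.

Pass to a subsequence on which $U/\sqrt\delta\to U_0$. Since $\|a+\Lambda\|_2\le\delta$, (8) gives $N(U_0)\le1$. By (7), on this subsequence,

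$$
\limsup G(\delta)/\sqrt\delta\le\mathbb E[u_{0,Y}^{\mathsf T}X]\le\kappa .
$$

The middle quantity is finite. Together with the lower bound, this proves that $\kappa<\infty$ and $G(\delta)/\sqrt\delta\to\kappa$.

*Positivity.* If all class means $\mathbb E[X\mid Y=y]$ vanish, then $\kappa=0$, and (7) gives $L_*=H(p)$. Otherwise, take $u_y$ to be a small positive multiple of the class mean. This gives $\kappa>0$, and hence $L_*<H(p)$. ∎

**Proof of Theorem 4.** Write $H=H(p)$ and $p_{\min}=\min_yp_y$. Both $K$ and $H$ are bounded in terms of $p_{\min}$. Since $G\le H$, we may assume $\tau\le1/2$. Fix a $\delta$-self-normalized model with $L(\theta)\le H$, and let $\mu_y=\mathbb E[X\mid Y=y]$.

*Biased cubes.* Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$
e^{\|\mu_y\|^2}\le\mathbb E[e^{\mu_y^{\mathsf T}X}\mid Y=y]\le e^{\|\mu_y\|^2/2}/p_y ,
$$

so $e^{\|\mu_y\|^2/2}\le1/p_y$.

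For $m=t\mu_y$ with $0\le t\le1$, let $X^m$ have independent $\pm1$ coordinates and mean $m$. Its density relative to the law of $X$ is $\prod_i(1+m_ix_i)$, whose $L^2$ norm is at most $e^{\|m\|^2/2}$. Therefore

$$
\mathbb E|A(X^m)|\le\delta/p_y . \tag{9}
$$

*The weights are bounded.* Take $m=\mu_y$. Since $L(\theta)\le H$ and the pointwise loss is nonnegative,

$$
\mathbb E\ell_y(X^m)=\ell_y(\mu_y)=\mathbb E[\log q_y(X)+A(X)\mid Y=y]\ge-(H+\delta)/p_y .
$$

Since $\ell_y\le A$, (9) gives $\mathbb E[\ell_y(X^m)_+]\le\delta/p_y$. Hence $\mathbb E|\ell_y(X^m)|\le(H+3)/p_y$.

The difference of two independent copies of $X^m$ has coordinates distributed as $2\varepsilon_i\xi_i$. Here the $\varepsilon_i$ are uniform signs, the $\xi_i$ are Bernoulli with $2\,\mathbb E\xi_i=1-m_i^2\ge3/4$, and all are independent. Jensen's inequality in $\xi$ and Fact 3 give

$$
\frac{3\|w_y\|}{4\sqrt2}\le\mathbb E\Big|\sum_i2w_{y,i}\varepsilon_i\xi_i\Big|\le\frac{2(H+3)}{p_y}.
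$$

Thus $W:=\sum_y\|w_y\|^2$ is bounded in terms of $p_{\min}$.

*Replacing a bias by a shift.* We use Lindeberg's coordinate replacement. With the other coordinates fixed, $A$ is a function $\varphi$ of coordinate $i$ satisfying $0\le\varphi''\le\sum_yw_{y,i}^2$.

Each of $\mathbb E\varphi(X_i^m)-\mathbb E\varphi(X_i)$ and $\mathbb E\varphi(X_i+m_i)-\mathbb E\varphi(X_i)$ equals $m_i$ times an average of values of $\varphi'$ on $[-2,2]$. They therefore differ by at most $4\tau\sum_yw_{y,i}^2$.

Define $\widehat A(m)=\mathbb EA(X+m)$. Replacing the coordinates one at a time and using (9), we get

$$
|\widehat A(t\mu_y)|\le\epsilon:=\delta/p_{\min}+4\tau W\qquad\text{for all }y\text{ and }0\le t\le1. \tag{10}
$$

*No cancellation.* Apply Lemma 1 to the points $X$ and $X+\mu_y$. By (10),

$$
\mathbb E\|h(X+\mu_y)-h(X)\|^2\le\widehat A(\mu_y)+\widehat A(0)-2\widehat A(\mu_y/2)\le4\epsilon .
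$$

Hence $\mathbb Eh_y(X+\mu_y)\le\mathbb Eh_y(X)+2\sqrt\epsilon$. Since $\mathbb EX=0$,

$$
\ell_y(\mu_y)=\mathbb E\log q_y(X+\mu_y)+\widehat A(\mu_y)\le2\log\big(\mathbb Eh_y(X)+2\sqrt\epsilon\big)+\epsilon .
$$

Using Jensen's inequality and $\sum_y\sqrt{p_y}\,h_y\le1$, we conclude that

$$
\begin{aligned}
H-L(\theta)&=\sum_yp_y\big(\ell_y(\mu_y)-\log p_y\big)-\widehat A(0)\\
&\le2\epsilon+2\log\sum_y\sqrt{p_y}\,\big(\mathbb Eh_y(X)+2\sqrt\epsilon\big)\\
&\le2\epsilon+4\sqrt{K\epsilon}.
\end{aligned}
$$

Here $\epsilon$ is at most $\delta+\tau$ times a constant depending only on $p_{\min}$. Since $\delta+\tau\le2$, the theorem follows. ∎
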